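\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NSW}{\mathit{NSW}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\begin{document}
\title{Non-Wasteful Nash Social Welfare in 2-Value Instances:\\ Tight Bounds for Allocating the Heavy Goods in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indivisible goods are divided among $n$ agents with additive valuations. Every agent values every good at $1$ or at $s$, where $s>1$ is fixed. A good is \emph{heavy} if some agent values it at $s$, and \emph{light} otherwise. We maximize the Nash Social Welfare over the \emph{non-wasteful} allocations, which give each heavy good to an agent that values it at $s$. Mehlhorn's algorithm for half-integral $s$ ignores the light goods in its first phase, but reallocates heavy goods in its second. We ask how many allocations of the heavy goods must be prepared in advance so that, for every number of light goods, one of them extends to an exactly optimal allocation. If $s=p/q$ in lowest terms, the worst-case answer is known to be $1$ for $q=1$. We show that it is exactly $\floor{n/2}+1$ for $q=2$, $\Theta(n^2)$ for $q=3$, and $\Theta(n^{5/2})$ for every $q\ge 4$, with constants depending on $s$. For irrational $s$, it is unbounded already for two agents. For $q=2$, the allocations can be computed in polynomial time without knowing $s$ or the number of light goods.
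\end{abstract}

\section{Introduction}

We divide indivisible goods among $n$ agents with additive valuations $v_i$. In a 2-value instance, $v_i(g)\in\{1,s\}$ for all agents $i$ and goods $g$, where $s>1$ is fixed. Agent $i$ \emph{likes} $g$ if $v_i(g)=s$. The goods liked by some agent are \emph{heavy}, and the others are \emph{light}. The \emph{Nash Social Welfare} of an allocation $A=(A_1,\ldots,A_n)$ is the geometric mean
\[ \NSW(A)=\Big(\prod_i v_i(A_i)\Big)^{1/n}. \]
An allocation is \emph{non-wasteful} if every heavy good goes to an agent that likes it. \emph{As in~\cite{Meh}, allocations are non-wasteful unless stated otherwise, and optimal means of maximum $\NSW$ among these.}

For integral $s$, the heavy goods can be allocated without regard to the light goods. One spreads them as evenly as possible and then hands out the light goods greedily, each to a bundle of currently smallest value~\cite{Conf}. For half-integers this fails~\cite{Conf,Journal}. Let $s=3/2$ and let two agents like the same two goods. They must split these goods when two light goods are present, and one agent must take both when three are present. Mehlhorn~\cite{Meh} showed that part of the separation survives. The first phase of his algorithm looks only at the heavy goods. The second phase adds the light goods, and then reallocates heavy goods by solving parity matching problems. In this note we determine how far the separation can be pushed.

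The \emph{heavy graph} $G$ is the bipartite graph joining each agent to the goods it likes. An instance is a pair $(G,L)$, where $L\ge 0$ is the number of light goods. A \emph{heavy allocation} assigns every heavy good to one of its neighbors in $G$. It is \emph{optimal for $L$} if it extends to an optimal allocation of $(G,L)$. Since the logarithm is concave, the greedy rule then finds such an extension. A \emph{portfolio} for $G$ is a set of heavy allocations that contains an optimal one for every $L$. Let $P_s(n)$ be the supremum, over all heavy graphs with at most $n$ agents, of the size of a smallest portfolio. The number of heavy goods is not restricted. Writing a rational $s$ as $p/q$ in lowest terms, we prove
\[
P_s(n)=\begin{cases}
1 & \text{if } q=1,\\
\floor{n/2}+1 & \text{if } q=2,\\
\Theta(n^2) & \text{if } q=3,\\
\Theta(n^{5/2}) & \text{if } q\ge 4,\\
\infty & \text{if $s$ is irrational and } n\ge 2.
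\end{cases}
\]
Here and below, hidden constants may depend on $s$. The first line is known, and the example above gives $P_{3/2}(2)\ge 2$. We are not aware of other earlier bounds. The upper bounds are Theorems~\ref{small q} and~\ref{upper}, and the lower bounds are Theorems~\ref{easy lower}, \ref{quadratic}, and~\ref{lower}. The lower bounds need no complexity assumption. They concern exact optimality.

For half-integers, a portfolio of size at most $\floor{n/2}+1$ can be computed in polynomial time from $G$ alone (Theorem~\ref{algorithm}). So all matching computations can be moved into the first phase. The second phase runs the greedy rule on each candidate and never moves a heavy good. No first phase, whatever its running time, can always make do with fewer candidates.

For $q\le 3$, the bound is of order $n^{q-1}$, the number of ways to distribute $n$ agents over the residue classes modulo $q$. This pattern stops at $q=4$, for the following reason. As light goods are added, the small bundles have room for more heavy goods, and more residue patterns become available. We show that this happens at only $O(n^{3/2})$ moments, each of which accounts for $O(n)$ members of the portfolio. The $n^{3/2}$ incidences between the points and lines of an affine plane give a matching construction.

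\paragraph{Related Work:}
Akrami et al.~\cite{Conf,Journal} showed that maximizing the $\NSW$ of a 2-value instance is polynomial for $q\le 2$ and NP-hard for $q\ge 3$. The latest version of~\cite{Journal} incorporates the proof of~\cite{Meh}. For $q\ge3$ the problem is also APX-hard~\cite{Conf,FVZ}. Vu et al.~\cite{VNER} obtained the same dichotomy for egalitarian welfare, using weighted matching gadgets similar to the one in Section~\ref{sec:algo}. We take the word portfolio from Gupta, Moondra, and Singh~\cite{GMS}, who keep the instance fixed and vary the fairness objective. Counting the solutions needed along a one-parameter family is a classical question in parametric optimization~\cite{Car}. Our $O(n^{5/2})$ bound uses Thomassen's theorem on orientations modulo $q$~\cite{Tho} and the counting argument of K\H{o}v\'ari, S\'os, and Tur\'an~\cite{KST}.

\section{The Portfolio}

The \emph{degree} $h_i$ of agent $i$ is the number of heavy goods it owns. Let $H$ be a \emph{lexmin} heavy allocation, i.e., one whose degrees, sorted in decreasing order, are lexicographically minimal. We number the agents so that the degrees in $H$ are $b_1\le\cdots\le b_n$. For an integer $r\ge 0$, let $B_r$ be the set of heavy allocations whose degrees larger than $r$ form the same multiset as in $H$. Then $B_0\subseteq B_1\subseteq\cdots$, and for large $r$ every heavy allocation lies in $B_r$.

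For $s=p/q$, the \emph{signature} of an allocation is the multiset of its degrees modulo $q$. For every signature that occurs we choose a \emph{representative}. This is a heavy allocation with that signature that lies in $B_r$ for the smallest possible $r$. We will show that the representatives form a portfolio.

\subsection{The Large Degrees}

In a heavy allocation, agent $i$ \emph{reaches} agent $j$ if there are distinct agents $i=i_0,\ldots,i_k=j$, $k\ge0$, each of which, except the last, owns a good liked by the next. \emph{Augmenting} this path means passing these goods on. It moves one unit of degree from $i$ to $j$. For a heavy allocation $X$, let $E_k(X)=\sum_i\max(h_i-k,0)$. The following lemma is standard.

\begin{lemma}\label{top}
$H$ minimizes $E_k$ for all integers $k\ge0$, and $X\in B_r$ if and only if $X$ minimizes $E_k$ for all $k\ge r$. If no agent $i$ with $h_i>r$ reaches an agent $j$ with $h_j\le h_i-2$ in $X$, then $X\in B_r$.
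\end{lemma}
\begin{proof}
Let $X$ satisfy the last condition, let $k\ge r$, and let $U$ be the set of agents reached from agents of degree larger than $k$. Degrees in $U$ are at least $k$, and degrees outside $U$ are at most $k$. The goods owned by $U$ are liked only in $U$. So any heavy allocation $X'$, with degrees $h'_i$, satisfies
\[ E_k(X')\ge\sum_{i\in U}(h'_i-k)\ge\sum_{i\in U}(h_i-k)=E_k(X). \]
This applies to $H$ with $r=0$, since an offending path would give a lexicographically smaller allocation. Finally, $E_k-E_{k+1}$ counts the degrees larger than $k$. Hence the numbers $E_k$, $k\ge r$, and the multiset of degrees larger than $r$ determine each other.
\end{proof}

\subsection{Canonical Allocations}

If the optimal $\NSW$ of $(G,L)$ is zero, every heavy allocation is optimal for $L$. We ignore such $L$. Otherwise, we fix an optimal allocation with minimum $\sum_i h_i^2$ and call it \emph{canonical} for $L$. Let $u_i$ be the value of the bundle of $i$ and let $x=\min_i u_i$. The \emph{threshold} is the largest integer $r$ with $rs<x+1$. Bundles of degree at most $r$ are \emph{small}, and the others are \emph{large}. The next lemma is a version of Lemma~3 in~\cite{Meh} for arbitrary real $s>1$.

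\begin{lemma}\label{canonical}
In a canonical allocation, small bundles have values in $[x,x+1]$, large bundles contain no light good, and the heavy part lies in $B_r$.
\end{lemma}
\begin{proof}
A bundle with a light good has value at most $x+1$, since otherwise moving that good to a bundle of value $x$ increases the $\NSW$. This gives the first two claims.

For the third we use Lemma~\ref{top}. Assume that $h_i>r$ and that $i$ reaches $j$ with $h_j\le h_i-2$. Then $u_i=sh_i\ge x+1$. Let $j$ own $\ell$ light goods. We augment the path and move $\min(\ell,\floor{s})$ light goods from $j$ to $i$. This transfers the value $d=s-\min(\ell,\floor{s})\ge0$ from $i$ to $j$. If $u_j+d\le u_i$, the $\NSW$ does not decrease.

Otherwise $u_j+d>u_i>s(h_j+1)$, so $j$ still owns a light good. Hence $d<1$ and $x<u_j\le x+1$. We move one more light good from $j$ to an agent of value $x$, which is neither $i$ nor $j$. Altogether,
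\[ (u_i,\;u_j,\;x)\quad\text{becomes}\quad(u_i-d,\;u_j+d-1,\;x+1). \]
The sum is unchanged and all three new values lie in $[x,u_i]$. So the new triple is majorized by the old one, and its product is at least as large.

In both cases we have an optimal allocation with smaller $\sum_i h_i^2$, a contradiction.
\end{proof}

From now on $s=p/q$, except in the second part of Theorem~\ref{easy lower}. The next lemma uses the global accounting of light goods from~\cite[Lemma~7]{Meh}.

\begin{lemma}\label{fill}
Let $A$ be canonical for $L$, with minimum value $x$ and threshold $r$, and let $Y\in B_r$. For every agent of degree $h\le r$ in $Y$, prescribe a target value that is at least $x$ and differs from $sh$ by an integer. If the targets add up to the total value of the small bundles of $A$, then all targets can be met by giving exactly $L$ light goods to these agents. In particular, if $Y$ has the signature of $A$, it is optimal for $L$.
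\end{lemma}
\begin{proof}
The number of light goods needed by an agent is an integer and is at least $x-rs>-1$. The large bundles have the same values as in $A$. So the total value is that of $A$, and exactly $L$ light goods are used. If the signatures agree, then so do the multisets of residues of the degrees at most $r$. We can then use the values of the small bundles of $A$ as targets.
\end{proof}

\begin{theorem}\label{small q}
For rational $s$, the representatives of the signatures of the canonical allocations form a portfolio. Hence $P_s(n)=1$ for $q=1$, $P_s(n)\le\floor{n/2}+1$ for $q=2$, and $P_s(n)\le\binom{n+2}{2}$ for $q=3$.
\end{theorem}
\begin{proof}
If a canonical allocation has threshold $r$, then the representative of its signature lies in $B_r$ by Lemma~\ref{canonical}. It is optimal by Lemma~\ref{fill}. The three bounds count signatures. For $q=2$, note that the number of odd degrees has the parity of the number of heavy goods.
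\end{proof}

\section{Counting the Signatures of the Canonical Allocations}

Let $q\ge2$ and $\kappa=2q^2+q$. We first show that the set of signatures in $B_r$ grows at only $O(n^{3/2})$ values of $r$. We use the following result of Thomassen~\cite{Tho}.

\begin{quote}\em
Let $(V,E)$ be a $(2q^2+q)$-edge-connected multigraph without loops, and let $d_v$, $v\in V$, be integers with $\sum_v d_v\equiv|E| \pmod q$. Then there is an orientation in which every $v$ has outdegree congruent to $d_v$ modulo $q$.
\end{quote}

A good may be liked by more than two agents, so we have to pass from hypergraphs to graphs. A family of non-empty subsets of a finite set, with repetitions allowed, is \emph{sparse} if every non-empty set $C$ contains at most $\kappa(|C|-1)$ members. The set $C$ is \emph{tight} if equality holds. The next lemma is known from the theory of hyperforests~\cite{Lov,FKK}. We include its proof.

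\begin{lemma}\label{sparse}
The maximal tight sets of a sparse family partition the ground set. For each tight set $C$, the members contained in $C$ can be shrunk to two-element subsets that form a $\kappa$-edge-connected multigraph on $C$.
\end{lemma}
\begin{proof}
Let $\iota(C)$ count the members contained in $C$. For intersecting tight sets $C$ and $C'$,
\[ \iota(C)+\iota(C')\le\iota(C\cup C')+\iota(C\cap C')\le\kappa(|C|+|C'|-2)=\iota(C)+\iota(C'). \]
So $C\cup C'$ is tight, and every member contained in it lies in $C$ or in $C'$. Singletons are tight and contain no member. The first claim follows.

Let a member $f$ have three distinct elements $a,b,c$. If deleting $a$ from $f$ destroys sparsity, some tight set contains $f\setminus\{a\}$ but not $f$. The same holds for $b$. Two such tight sets would meet in $c$ and their union would contain $f$, which is impossible. So we can shrink all members to pairs while keeping the family sparse. The members contained in $C$ become $\kappa(|C|-1)$ edges. At most $\kappa(|C|-2)$ of them lie within the two sides of any cut of $C$.
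\end{proof}

Let $\Gamma_t$ be the set of goods that $H$ gives to the agents in $[t]=\{1,\ldots,t\}$. A \emph{$t$-assignment} gives each good in $\Gamma_t$ to an agent in $[t]$ that likes it. Two $t$-assignments are \emph{congruent} if every agent has the same degree modulo $q$ in both.

\begin{lemma}\label{kernel}
There is a set $K$ of at most $\kappa n$ goods such that, for every $t$, every $t$-assignment is congruent to one that agrees with $H$ outside $K$.
\end{lemma}
\begin{proof}
For $g\in\Gamma_t$, let $N_t(g)$ be the set of agents in $[t]$ that like $g$. Let $K_0=\emptyset$. Choose $K_t$ inclusion-maximal such that $K_{t-1}\subseteq K_t\subseteq\Gamma_t$ and the family $(N_t(g))_{g\in K_t}$ is sparse. This is possible because enlarging the ground set and the members preserves sparsity. Let $K=K_n$. Then $|K|\le\kappa(n-1)$.

Consider a $t$-assignment and the partition of $[t]$ into the maximal tight sets of $(N_t(g))_{g\in K_t}$. For $g\in\Gamma_t\setminus K_t$, the set $N_t(g)$ lies in one class, by the maximality of $K_t$. We return all these goods to their owners in $H$. The total number of goods in each class does not change.

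In each class $C$ with $|C|\ge2$, we now reassign the goods $g\in K_t$ with $N_t(g)\subseteq C$. By Lemma~\ref{sparse}, we may treat them as the edges of a $\kappa$-edge-connected multigraph on $C$. An orientation gives each good to its tail. As the total in $C$ is unchanged, Thomassen's theorem provides an orientation that restores all degrees in $C$ modulo $q$.
\end{proof}

\begin{lemma}\label{budgets}
There are integers $e_1,\ldots,e_n\ge0$ with $\sum_i e_i=O(n^{3/2})$ such that, for every $t$, every $t$-assignment is congruent to one with $h_i\le b_i+e_i$ for all $i\le t$.
\end{lemma}
\begin{proof}
Let $D_i\subseteq K$ be a largest set of goods such that $i$ likes all of them and every agent $j<i$ likes fewer than $q$ of them. Let $e_i=|D_i|$.

Among the $t$-assignments that are congruent to the given one and agree with $H$ outside $K$, take one minimizing $\sum_i i\,h_i$. An agent $j<i$ likes fewer than $q$ of the goods in $K$ owned by $i$, since otherwise we could move $q$ of them to $j$. So $i$ owns at most $e_i$ goods in $K$ and at most $b_i$ goods outside $K$.

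For $i\neq j$ we have $|D_i\cap D_j|<q$. If $g$ lies in $d_g$ of the sets $D_i$, then $\sum_g d_g(d_g-1)\le qn^2$. By the Cauchy--Schwarz inequality,
\[ \sum_i e_i=\sum_{g\in K}d_g\le|K|+\sum_{g\in K}\max(d_g-1,0)\le|K|+\sqrt{|K|\,qn^2}=O(n^{3/2}).\qedhere \]
\end{proof}

The integers in $\bigcup_i[b_i,b_i+e_i]$ are called \emph{breakpoints}. There are $O(n^{3/2})$ of them.

\begin{lemma}\label{breakpoints}
If $r\ge1$ is not a breakpoint, the same signatures occur in $B_r$ and in $B_{r-1}$.
\end{lemma}
\begin{proof}
There is a $t\ge0$ with $b_i+e_i<r$ for $i\le t$ and $b_i>r$ for $i>t$. Since $H$ is lexmin, no agent in $[t]$ likes a good outside $\Gamma_t$. So every $X\in B_r$ satisfies
\[ E_r(X)\ge\sum_{i>t}(h_i-r)\ge\sum_{i>t}(b_i-r)=E_r(H)=E_r(X). \]
Hence $X$ gives all of $\Gamma_t$ to $[t]$, and $h_i\le r$ for $i\le t$. The other degrees are therefore $b_{t+1},\ldots,b_n$ in some order. We replace the $t$-assignment in $X$ by the one from Lemma~\ref{budgets}. The result has the same signature and lies in $B_{r-1}$.
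\end{proof}

The optimal signature could also change because the logarithm ranks the same patterns differently as the values grow. This stops early.

\begin{lemma}\label{sign}
Let $(a_i)$ and $(a'_i)$ be different multisets of numbers in $\{0,\ldots,q\}$, of the same size at most $n$. Then $\sum_i\ln(Z+a_i)-\sum_i\ln(Z+a'_i)$ is non-zero and has the same sign for all $Z>Z_0:=2nq^{q+1}$.
\end{lemma}
\begin{proof}
The difference equals $\sum_{k\ge1}(-1)^{k-1}M_k/(kZ^k)$, where $M_k=\sum_i a_i^k-\sum_i(a'_i)^k$ is an integer with $|M_k|\le nq^k$. Since Vandermonde matrices are non-singular, the first non-zero $M_k$ has $k\le q$. Its term has absolute value at least $1/(kZ^k)$. The later terms add up to at most $(2n/k)(q/Z)^{k+1}$ in absolute value, which is smaller.
\end{proof}

\begin{theorem}\label{upper}
$P_s(n)=O(n^{5/2})$ for every fixed rational $s>1$.
\end{theorem}
\begin{proof}
By Theorem~\ref{small q}, we may assume $q\ge2$, and it suffices to count the signatures of the canonical allocations. Consider one with minimum value $x$ and threshold $r$. Let $Z=qx$, write the values of the small bundles as $(Z+a_i)/q$ with $a_i\in\{0,\ldots,q\}$, and let $S=\sum_i a_i\le qn$.

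The integer $Z$ determines $r$, and hence the large bundles' values and the number of small bundles. So $Z$ and $S$ determine the total value, and hence $L$. Thus only $O(n^2)$ canonical allocations have $Z\le Z_0$.

For $Z>Z_0$, define the \emph{type} of the allocation as the triple consisting of $S$, the residue of $Z$ modulo $q$, and the number of breakpoints that are at most $r$. There are $O(n^{5/2})$ types. We claim that the type determines the signature.

Let $A$ and $A'$ have the same type, and mark the parameters of $A'$ by primes. They have the same large degrees, because every $b_i$ is a breakpoint. By Lemmas~\ref{canonical} and~\ref{breakpoints}, some $Y\in B_r$ has the signature of $A'$. The numbers $(Z+a'_i)/q$ differ from the small values of $A'$ by an integer, are at least $x$, and have the same sum as the small values of $A$. By Lemma~\ref{fill}, they are feasible targets for $Y$ in $(G,L)$. Since $A$ is optimal, $\prod_i(Z+a_i)\ge\prod_i(Z+a'_i)$. By symmetry, $\prod_i(Z'+a_i)\le\prod_i(Z'+a'_i)$. By Lemma~\ref{sign}, the two multisets are equal. Since $ph_i\equiv Z+a_i\pmod q$ for the small bundles, so are the signatures.
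\end{proof}

\section{The Lower Bounds}

\subsection{Half-Integral and Irrational Ratios}

\begin{theorem}\label{easy lower}
If $q=2$, then $P_s(n)\ge\floor{n/2}+1$. If $s$ is irrational, then $P_s(2)=\infty$.
\end{theorem}
\begin{proof}
Let $q=2$ and $k=\floor{n/2}$; the case $k=0$ is trivial. Take $k$ pairs of agents, each pair liking two goods of its own. For $0\le j\le k$, let $L=2sk-j$. We can let $j$ pairs split their heavy goods and reach the values $(2s-\frac12,2s-\frac12)$, and let the other pairs keep their heavy goods together and reach $(2s,2s)$. Among the multisets of $2k$ non-negative multiples of $\frac12$ with this sum, this is the only one of maximum product. So every optimal allocation has exactly $2j$ non-integral values, i.e., exactly $2j$ odd degrees. Different $j$ need different heavy allocations.

Let $s$ be irrational and let two agents like the same $2M$ goods. An allocation is optimal if and only if it minimizes the difference of the two values. For odd $L$ and degrees $M\pm d$, the possible differences are $|2sd-e|$ with $e$ odd and $|e|\le L$. Let $\delta_L$ be their minimum over all integers $d\ge0$. Then $\delta_L>0$, and $\delta_L\to0$ because the numbers $2sd$ are dense modulo $2$. Choose any finite number of odd $L$ with distinct $\delta_L<1$, and choose $M$ so large that all these minima are attained. For each $d$, at most one odd $e$ has $|2sd-e|<1$. So no heavy allocation is optimal for two of the chosen $L$.
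\end{proof}

\subsection{Levels, Cores, and the Quadratic Bound}

Let $q\ge3$. We multiply all values by $q$, so that a bundle with $h$ heavy and $\ell$ light goods has the integral \emph{weight} $ph+q\ell$. A \emph{level} is a positive multiple $\rho$ of $q$. With $Z=p\rho$, the \emph{penalty} of a weight $U$ is
\[ \pi_\rho(U)=\ln Z+(U-Z)\ln(1+1/Z)-\ln U, \]
and $\pi_\rho(0)=\infty$. This function is strictly convex, vanishes at $Z$ and $Z+1$, and is positive at all other integers. All allocations of $(G,L)$ have the same total weight. So, for any level, maximizing the $\NSW$ is the same as minimizing the total penalty. For a fixed integer $a$ and $\rho\to\infty$,
\begin{equation}\label{expansion}
\pi_\rho(Z+a)=\frac{a(a-1)}{2Z^2}-\frac{a(a-1)(a+1)}{3Z^3}+O(Z^{-4}).
\end{equation}
The \emph{cost} of a degree $h$ is $c_\rho(h)=\min_{\ell}\pi_\rho(ph+q\ell)$, where $\ell$ ranges over the non-negative integers. Let $\mu_\rho=\min(\pi_\rho(Z-1),\pi_\rho(Z+2))$. Then $\mu_\rho=\Theta(\rho^{-2})$. A degree $h$ is \emph{clean} if $ph\equiv0$ or $ph\equiv1\pmod q$. Exactly two of the $q$ residues are clean.

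\begin{lemma}\label{cost}
\begin{enumerate}
\item[(a)] If $h$ is clean and $h\le\rho$, then $c_\rho(h)=0$. Otherwise $c_\rho(h)\ge\mu_\rho$.
\item[(b)] If $h>\rho$, then $c_\rho(h+1)\ge c_\rho(h)+\mu_\rho$.
\item[(c)] The minimum defining $c_\rho(h)$ is attained by exactly one $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $q$ divides $Z$ and $p\ge2$, one of the weights $Z$ and $Z+1$ can be reached exactly if $h$ is clean and $h\le\rho$. This gives (a). For $h>\rho$ we have $c_\rho(h)=\pi_\rho(ph)$, and (b) follows from convexity. Two minimizers in (c) would give weights $U$ and $U+q$ of equal penalty with $0<U\le Z$. Then $(U+q)/U=(Z+1)^q/Z^q$. The right side is in lowest terms, so $Z^q$ divides $U$, which is impossible.
\end{proof}

A \emph{core} is a heavy graph in which some goods are marked \emph{optional}. An assignment of the core is a heavy allocation in which optional goods may stay unassigned. Its cost at level $\rho$ is $\sum_i c_\rho(h_i)$. A \emph{private} good is a non-optional good liked by a single agent. The next lemma gains a factor proportional to the number of agents.

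\begin{lemma}\label{pool}
Consider a core with $\nu$ agents and $o$ optional goods, and a finite set $\mathcal R$ of levels, all at least $q^2\nu+o$. If no assignment of the core is cheapest at two levels in $\mathcal R$, then $P_s((q+1)\nu)\ge\nu\,|\mathcal R|$.
\end{lemma}
\begin{proof}
We obtain $G$ by adding a \emph{pool} of $q\nu$ agents. They all like the optional goods and $q^2\nu$ new goods, which no core agent likes.

Fix $\rho\in\mathcal R$ and a cheapest assignment of the core. Add light goods so that the penalty of each core agent equals its cost. The pool receives the remaining $R$ heavy goods, where $q^2\nu\le R\le\rho$. There are at least $\nu$ integers $j\in[0,q\nu]$ with $j\equiv pR\pmod q$. For such a $j$, choose degrees $h<q$ with $ph\equiv1$ for $j$ pool agents, and degree zero for the others. Their sum is at most $R$ and congruent to $R$. Give the remaining goods to one pool agent. Light goods now bring $j$ pool agents to weight $Z+1$ and the others to weight $Z$. Let $L(\rho,j)$ be the total number of light goods used. For fixed $\rho$, it increases strictly with $j$.

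The total penalty of this allocation is the minimum cost of the core, and no allocation has less. So in every optimal allocation for $L(\rho,j)$, the assignment of the core is cheapest at level $\rho$, and the penalty of every agent equals the cost of its degree.

Let a heavy allocation be optimal for both $L(\rho,j)$ and $L(\rho',j')$. Then $\rho=\rho'$ by assumption. By Lemma~\ref{cost}(c), the degrees determine the number of light goods of every agent. Hence $j=j'$.
\end{proof}

A \emph{sensor for level $\rho$} is an agent that has $\beta$ private goods and likes one further good. Here $\rho-q\le\beta<\rho$ is chosen so that $\beta$ is not clean and $\beta+1$ is clean. At levels at least $\rho$, the sensor has cost zero if and only if it takes the further good. At levels below $\rho-q$, taking the good increases its cost.

\begin{theorem}\label{quadratic}
If $q\ge3$, then $P_s(n)\ge\floor{n/(q+1)}^2$.
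\end{theorem}
\begin{proof}
Let $\nu=\floor{n/(q+1)}$, let $\rho_0$ be a sufficiently large level, and let $\rho_t=\rho_0+2qt$. The core consists of sensors for $\rho_1,\ldots,\rho_\nu$, whose further goods are distinct and optional. In the cheapest assignment at level $\rho_t$, exactly the first $t$ sensors take their goods. Apply Lemma~\ref{pool}.
\end{proof}

\subsection{Denominators Four and More}

Let $q\ge4$. We construct a core with $\nu$ agents whose cheapest assignment changes $\Omega(\nu^{3/2})$ times. We need two further kinds of agents.

\paragraph{Switches:}
The gaps between consecutive clean degrees take two values, which add up to $q$ and are coprime to $q$. So one of them is some $w\ge3$. Choose a clean degree $d<q$ such that the next clean degree is $d+w$. A \emph{switch} has $d$ private goods and likes $w$ further goods. Its degree is clean if and only if it takes all of them (value $1$) or none (value $0$). All-or-nothing agents are also the basis of the NP-hardness proof in~\cite{Conf}. If we need fewer than $w$ goods at a switch, we add optional goods that no other core agent likes.

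A non-optional good liked exactly by the switches $y_1,\ldots,y_k$ enforces $y_1+\cdots+y_k=1$, provided these switches are clean. Such equations simulate Boolean circuits. The equation $y+y'=1$ is a negation, and
\[ z_{00}+z_{01}+z_{10}+z_{11}=1,\qquad y+z_{00}+z_{01}=1,\qquad y'+z_{00}+z_{10}=1 \]
has exactly one solution for given $y,y'$, in which $z_{11}=y\wedge y'$. A chain of negations provides a separate copy of a wire for each of its uses, so no switch needs more than three goods. We can also \emph{attach} an outside good to a wire, by letting one copy of the wire like it. The circuit then keeps this good if and only if the wire carries $1$.

So if all switches are clean, all wires are evaluated correctly, and every input can be realized with all switches clean. The number of switches is linear in the number of inputs, gates, and attached goods.

\paragraph{Tie-Breakers:}
A tie-breaker has a preference that is much weaker than $\mu_\rho$.

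\begin{lemma}\label{tie}
There is an agent that likes fewer than $q$ private goods, at most one optional good of its own, and one further good, its \emph{port}, with the following property. For all large $\rho$, its least cost with the port and its least cost without the port differ by a non-zero amount $O(\rho^{-3})$, whose sign does not depend on $\rho$.
\end{lemma}
\begin{proof}
Call two degrees \emph{twins} if they can be named $h$ and $h'$ so that $ph\equiv a$ and $ph'\equiv1-a\pmod q$ for an integer $a$ with $2\le a\le q/2$. Then $a$ and $1-a$ are the unique integers closest to $\frac12$ in their residue classes. By~\eqref{expansion}, for fixed twins and large $\rho$,
\[ c_\rho(h')-c_\rho(h)=\pi_\rho(Z+1-a)-\pi_\rho(Z+a)=\frac{a(a-1)(2a-1)}{3Z^3}+O(Z^{-4}). \]
It suffices to make the best degrees with and without the port twins. We choose the number $d<q$ of private goods as follows; congruences are modulo $q$.

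If $p\not\equiv\pm1$, choose $d$ with $p(2d+1)\equiv1$. This is possible also for even $q$, as the inverse of $p$ is then odd. The residues $pd$ and $p(d+1)$ add up to $1$ and are distinct. They are not $0$ and $1$, since they differ by $p$. So $d$ and $d+1$ are twins.

If $p\equiv\pm1$ and $q$ is even, choose $d$ with $\{pd,p(d+1)\}\equiv\{q/2,q/2+1\}$. Then $d$ and $d+1$ are twins with $a=q/2$.

If $p\equiv\pm1$ and $q$ is odd, then $q\ge5$. Choose $d$ with $p(d+1)\equiv(q+1)/2$. Then $d$ and $d+2$ are twins with $a=(q-1)/2$. By the leading term of~\eqref{expansion}, both cost less than $d+1$ for large $\rho$. In this case we add the optional good. The best degree is then $d$ without the port and $d+2$ with it.
\end{proof}

\paragraph{The Core:}
Let $Q\ge q$ be a prime and $T=Q^2$. Let $\lambda_1,\ldots,\lambda_T$ be the lines $\{(\xi,a\xi+b):\xi\in\mathbb F_Q\}$ of the plane $\mathbb F_Q^2$. Each has $Q$ points, and two of them share at most one point.

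\begin{lemma}\label{circuit}
There is a circuit with $O(Q^2)$ negations and binary conjunctions that maps the input $0^t1^{T-t}$ to the incidence vector of $\lambda_t$, for all $1\le t\le T$.
\end{lemma}
\begin{proof}
Comparing adjacent input bits gives the $t$-th unit vector. View it as a $Q\times Q$ matrix indexed by $(a,b)$. Disjunctions along rows and columns give the unit vectors of $a$ and $b$. All this takes $O(Q^2)$ gates, and $O(Q\log Q)$ more gates give $a$ and $b$ in binary. We obtain all $a\xi+b$ in binary by $Q$ additions modulo $Q$, with $O(\log Q)$ gates each. A decoder with $O(Q)$ gates turns each result into a unit vector.
\end{proof}

Let $\rho_0$ be a sufficiently large level and $\rho_t=\rho_0+qQt$. The core has four parts.
\begin{enumerate}
\item Switches simulate the circuit of Lemma~\ref{circuit}, with inputs $y_1,\ldots,y_T$. For every point $v$, we add a free input bit and a wire $z_v$ that carries its conjunction with the output for $v$. We say that $v$ is \emph{released} if $z_v=1$.
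\item For every $t$ there is a sensor for $\rho_t$. Its further good is non-optional and attached to $y_t$.
\item For every point $v$ there is a non-optional good $g_v$, attached to the negation of $z_v$. For every $t$ there is a \emph{line agent} that likes the goods $g_v$ with $v\in\lambda_t$. It has $\alpha_t$ private goods, where $\rho_t-q<\alpha_t\le\rho_t$, the degree $\alpha_t$ is clean, and $\alpha_t+1$ is not.
\item For every point $v$ there is a tie-breaker. Its port is non-optional and attached to $z_v$ or to its negation, so that the tie-breaker is in its cheaper state if and only if $v$ is released.
\end{enumerate}
The core has $\nu=\Theta(Q^2)$ agents. The number of optional goods does not depend on $\rho_0$.

\begin{lemma}\label{plane}
Let $1\le t\le T$ and $0\le j<\floor{Q/q}$. In every cheapest assignment at level $\rho=\rho_t+jq$, exactly the first $t$ sensors take their further goods, and the number of goods $g_v$ owned by line agent $t$ lies in $[jq,(j+1)q)$.
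\end{lemma}
\begin{proof}
Consider an agent with $d$ private goods that is not a tie-breaker. Its \emph{base cost} is $0$ if $d\le\rho$ and $c_\rho(d)$ if $d>\rho$. By Lemma~\ref{cost}, its cost either equals the base cost or exceeds it by at least $\mu_\rho$. Call an assignment \emph{flawless} if all these agents have their base costs.

The agents with $d>\rho$ are the sensors and line agents of index larger than $t$. In a flawless assignment they own only their private goods, the first $t$ sensors take their further goods, and all switches are clean. So the input is $0^t1^{T-t}$, and all released points lie on $\lambda_t$. A line agent $t'<t$ likes the good of at most one released point. It does not take it, because $\alpha_{t'}+1$ is not clean. So if $k$ points are released, line agent $t$ takes all $k$ goods. Its cost is zero, hence $\alpha_t+k\le\rho$ and $k<(j+1)q$.

Conversely, the free inputs allow us to release any $jq$ points of $\lambda_t$. Giving their goods to line agent $t$ yields a flawless assignment, since $\alpha_t+jq$ is clean and at most $\rho$.

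The optional good of a tie-breaker affects no other core agent. So we may assume that every tie-breaker has the least cost its state allows. The total cost of the tie-breakers then varies by only $O(Q^2\rho^{-3})$, which is less than $\mu_\rho$ if $\rho_0$ is large. Thus every cheapest assignment is flawless, and it releases as many points as any flawless assignment. Hence $k\ge jq$.
\end{proof}

\begin{theorem}\label{lower}
If $q\ge4$, then $P_s(n)=\Omega(n^{5/2})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{plane}, no assignment is cheapest at two of the $Q^2\floor{Q/q}$ levels $\rho_t+jq$. Lemma~\ref{pool} gives $P_s((q+1)\nu)=\Omega(Q^5)$. For large $n$, Bertrand's postulate provides a prime $Q=\Omega(\sqrt n)$ with $(q+1)\nu\le n$.
\end{proof}

The restriction to non-wasteful allocations is not responsible for the lower bounds. For large $\rho_0$ and the values of $L$ used above, every wasteful allocation is strictly worse than the optimum. For $q=2$, it has a smaller total value, and the optimum is as balanced as possible. In the irrational example there are no wasteful allocations. For $q\ge3$, it loses at least one unit of total weight. By the definition of $\pi_\rho$, this lowers the sum of the logarithms of the weights by at least $\ln(1+1/Z)$, less any saving in penalty. The saving is at most the cost of the cheapest core assignment, which by~\eqref{expansion} is $O(Z^{-2})$ for fixed $\nu$ and $\rho_0\to\infty$.

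\section{The Algorithmics of the Half-Integer Portfolio}\label{sec:algo}

For $q=2$, a signature is given by the number of odd degrees. The representatives therefore depend only on $G$. Let $m$ be the number of heavy goods, and let $\phi_r(h)=\sum_{k\ge r}\max(h-k,0)$. The function $\phi_r$ is convex with $\phi_r(0)=0$. By Lemma~\ref{top}, $B_r$ is the set of minimizers of $\Phi_r(X)=\sum_i\phi_r(h_i)$.

\begin{lemma}\label{matching}
Given $G$ and $r\le m$, one can compute in polynomial time a member of $B_r$ for every number of odd degrees that occurs in $B_r$.
\end{lemma}
\begin{proof}
Let $M\in\{m,m+1\}$. We build a graph with one vertex per good and $M$ \emph{slots} per agent. A good is joined to the $j$-th slot of each agent that likes it, at cost $(n+1)(\phi_r(j)-\phi_r(j-1))$. The slots of an agent are pairwise joined at cost zero. We compute a matching that covers all goods and minimizes its cost plus the number of uncovered slots. This is a weighted matching problem and is solvable in polynomial time~\cite{Edm}.

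By convexity, the least possible contribution of an agent of degree $h$ is $(n+1)\phi_r(h)$, plus one if $M-h$ is odd. So we obtain a member of $B_r$ with the fewest degrees whose parity differs from that of $M$. The two choices of $M$ give $X,Y\in B_r$ with the smallest and the largest number of odd degrees.

It remains to interpolate. Draw an arc from the owner in $X$ to the owner in $Y$ for every good whose owners differ. If the degree vectors differ, there is a path from an agent with larger degree in $X$ to an agent with larger degree in $Y$. Exchange the two owners of every good on this path, obtaining $X'$ and $Y'$. By convexity, $\Phi_r(X')+\Phi_r(Y')\le\Phi_r(X)+\Phi_r(Y)$, and hence $X'\in B_r$. We continue with $X'$ and $Y$, and reach the degrees of $Y$ after at most $m$ steps. Each step changes the number of odd degrees by $0$ or $\pm2$. So we meet every number of the right parity between the two extremes.
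\end{proof}

\begin{theorem}\label{algorithm}
Given only $G$, one can compute in polynomial time at most $\floor{n/2}+1$ heavy allocations with the following property. For every integer or half-integer $s>1$ and every $L$, adding the light goods greedily to one of them gives an allocation of maximum $\NSW$ among the non-wasteful allocations. For each half-integer $s$ that is not an integer, this number is best possible.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{matching} for $r=0,\ldots,m$, and keep the first allocation found for each number of odd degrees. These allocations are representatives for $q=2$. They include a member of $B_0$, which is a representative for $q=1$. The claim follows from Theorems~\ref{small q} and~\ref{easy lower}.
\end{proof}

\end{document}
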